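\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbf{R}}

\title{A short proof of the single agent influence theorem\\
for structural balance in social networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the model $\dot X=X^2$ of structural balance, where the real symmetric
matrix $X$ records friendship and hostility in a social network. Summers and
Shames showed that an agent who may freely change its own row and column of $X$,
diagonal entry included, can give the leading eigenvector any sign pattern, and
so decide which factions form. Their proof solves a linear system, computes the
spectrum of the resulting perturbation, and applies Weyl's inequalities. Here we
replace all three steps by one identity for a quadratic form. The proof takes a
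few lines, uses no lemma and no eigenvalue comparison theorem, and gives a
largest eigenvalue that is positive and simple. The same formula describes every
single agent perturbation with this effect. A network of three mutual enemies
serves as an example.
\end{abstract}

\section{Introduction}
A basic question about a network of interacting agents is how much of its
collective behavior one member can control. In a social network containing both
friends and enemies, the behavior of interest is the formation of factions.

The theory of \emph{structural balance} began with Heider's study of triads
\cite{heider}. A triangle of relationships is balanced if an even number of them
are hostile. Cartwright and Harary \cite{cartwright} carried the idea over to
signed graphs. All triangles of a complete signed graph are balanced exactly when
the agents fall into at most two camps, with friendship inside each camp and
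hostility across.

A continuous dynamics leading to balance was introduced by Ku{\l}akowski et al.\
\cite{kulakowski}. For the equation $\dot X=X^2$ with a generic symmetric initial
state having a positive eigenvalue, Marvel et al.\ \cite{marvel} found that the
camps are given by the signs of the leading eigenvector of that state. Summers
and Shames \cite{summers} then proved that any one agent can prescribe these
signs by changing its own row and column. Later work treats groups of influencing
agents \cite{shames} and control of a Heider model by a leader \cite{wongkaew};
see \cite{vaccario} for a recent review of structural balance.

In this paper, we give a simpler proof of the theorem of Summers and Shames
\cite[Theorem 2]{summers}, under the same hypotheses. Their argument, the only
earlier proof known to us,\footnote{We have consulted only the abstract and
opening lines of the sequel \cite{shames}, and make no comparison with its
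proofs.} first turns the target into an eigenvector and then determines where its
eigenvalue lies in the spectrum. We write the new state as a multiple of the
identity minus a positive semidefinite matrix whose kernel is spanned by the
target, which settles both points at once. The perturbation turns out to be the
one found in \cite{summers}; our contribution is this way of writing it and the
resulting proof. The underlying device is standard. A congruence
$L\mapsto P^TLP$ preserves semidefiniteness \cite[Section 7.1]{horn}, and
deflation methods in numerical linear algebra use a projection to give a positive
definite matrix a prescribed kernel (see, e.g., \cite{gaul}). We choose the
projection so that only one row and column change.

Section 2 recalls the model. Section 3 contains the proof and a converse.
Section 4 works through an example, and Section 5 concludes.

\section{The Continuous Model of Structural Balance}
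This section recalls the model of \cite{kulakowski,marvel} and the role of the
leading eigenvector. The state of a network of $n$ agents is a symmetric matrix
$X\in\R^{n\times n}$. Its $(j,k)$ entry is positive if $j$ and $k$ are friends and
negative if they are enemies, and the diagonal is unrestricted. The state obeys
\begin{equation}\label{dyn}
\dot X(t)=X(t)^2 .
\end{equation}
We write $\lambda_1(X)$ for the largest eigenvalue of $X$, $e_1,\dots,e_n$ for the
standard basis, and $\|\cdot\|$ for the Euclidean norm.

\begin{theorem}[\cite{marvel}]\label{flow}
Suppose that $X(0)$ is symmetric and that its largest eigenvalue $\lambda$ is
positive and simple, with eigenvector $v$. Then the solution of \eqref{dyn} exists
for $0\le t<1/\lambda$, and $(1-\lambda t)X(t)\to\lambda vv^T/\|v\|^2$ as
$t\uparrow1/\lambda$.
\end{theorem}

Indeed, in an orthonormal eigenbasis of $X(0)$ the solution is diagonal, with an
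entry $\mu/(1-\mu t)$ for each eigenvalue $\mu$, and the entries with
$\mu<\lambda$ stay bounded on $[0,1/\lambda]$. If $v$ has no zero entry, the
network therefore ends in the balanced state with factions $\{j:v_j>0\}$ and
$\{j:v_j<0\}$. Theorem~\ref{flow} explains the meaning of the main result but is
not used to prove it.

\section{Active Influence by a Single Agent}
We now let agent $i$ replace the initial state $X_0$ by $X_0+\Delta X_0$, after
which \eqref{dyn} runs undisturbed. As in \cite{summers}, $\Delta X_0$ may be any
real symmetric matrix that vanishes outside row $i$ and column $i$. We call such a
perturbation \emph{local to $i$}.

\subsection{Main Result: A Direct Proof}
The following is \cite[Theorem 2]{summers}, with the positivity and simplicity
needed in Theorem~\ref{flow} made part of the conclusion.

\begin{theorem}\label{main}
For every symmetric $X_0\in\R^{n\times n}$, every $v^*\in\{-1,1\}^n$ and every
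agent $i$, there is a perturbation $\Delta X_0$ local to $i$, given by an explicit
formula in $X_0$ and $v^*$, such that the largest eigenvalue of $X_0+\Delta X_0$
is positive and simple and has eigenvector $v^*$.
\end{theorem}

\begin{proof}
Let $v=v^*/v_i^*$, so that $v_i=1$. Take $\lambda>0$ large enough that
$L=\lambda I-X_0$ is positive definite. For instance,
$\lambda=1+\sum_{j,k}|(X_0)_{jk}|$ will do, since $|z_jz_k|\le\|z\|^2$ for all
$z\in\R^n$. Put
\begin{equation}\label{pert}
P=I-ve_i^T,\qquad \Delta X_0=L-P^TLP .
\end{equation}
Since $Pe_j=e_j$ for $j\ne i$, the symmetric matrices $L$ and $P^TLP$ agree outside
row and column $i$. So $\Delta X_0$ is local to $i$.

The new state is $X_0+\Delta X_0=\lambda I-P^TLP$. Since $Pv=0$, it has the
eigenvector $v$ with eigenvalue $\lambda$. If $z$ is not a multiple of $v$, then
$Pz=z-z_iv\ne0$, and hence
\begin{equation}\label{form}
z^T(X_0+\Delta X_0)z=\lambda\|z\|^2-(Pz)^TL(Pz)<\lambda\|z\|^2 .
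\end{equation}
Thus every eigenvector that is not a multiple of $v$ has eigenvalue less than
$\lambda$.
\end{proof}

For comparison, the proof in \cite{summers} has three steps. It solves
$(X_0+\Delta X_0)v=\lambda v$ for the $n$ free entries of $\Delta X_0$. It finds
the spectrum of $\Delta X_0$ in a separate lemma, by a block determinant formula.
It then bounds the second eigenvalue of $X_0+\Delta X_0$ by Weyl's inequalities.
One could substitute Cauchy's interlacing theorem for the last two steps, but the
linear system and an eigenvalue comparison theorem would remain. The proof above
needs neither. It uses only the definition of a positive definite matrix and the
formula $Pz=z-z_iv$.

\subsection{Characterizing the Influence}
The proof of Theorem~\ref{main} is complete, and we turn to what else
\eqref{pert} gives. In their search for small perturbations, Summers and Shames
vary the magnitudes of the entries of $v$ and allow any
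$\lambda\ge\lambda_1(X_0)$. The next statement covers all these choices and gives
the exact range of $\lambda$.

\begin{proposition}\label{all}
Let $n\ge2$, let $X_0\in\R^{n\times n}$ be symmetric, and let $\overline X_0$ be
$X_0$ with row and column $i$ deleted. Let $\lambda\in\R$, $L=\lambda I-X_0$, and
$v\in\R^n$ with $v_i=1$. Then \eqref{pert} is the only perturbation local to $i$
for which $(X_0+\Delta X_0)v=\lambda v$. The eigenvalue $\lambda$ of
$X_0+\Delta X_0$ is the largest if and only if
$\lambda\ge\lambda_1(\overline X_0)$. It is both largest and simple if and only if
$\lambda>\lambda_1(\overline X_0)$.
\end{proposition}

\begin{proof}
As before, \eqref{pert} is local to $i$ and satisfies the eigenvalue equation. The
matrix $P$ has kernel $\R v$ and range $H=\{z:z_i=0\}$. Let $D$ be local to $i$
with $(X_0+D)v=\lambda v$. Locality gives $P^TDP=0$, because the columns of $P$ lie
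in $H$. The equation $(L-D)v=0$ gives $(L-D)P=L-D$, and by symmetry
$P^T(L-D)=L-D$. Hence
\[
L-D=P^T(L-D)P=P^TLP,
\]
which proves uniqueness.

By the identity in \eqref{form}, $\lambda$ is the largest eigenvalue exactly when
$y^TLy\ge0$ for all $y\in H$. It is largest and simple exactly when $y^TLy>0$ for
all nonzero $y\in H$. On $H$ this quadratic form has the matrix
$\lambda I-\overline X_0$, and both claims follow.
\end{proof}

Principal submatrices of a positive semidefinite matrix are positive semidefinite,
so $\lambda_1(\overline X_0)\le\lambda_1(X_0)$ and the range used in
\cite{summers} is included. With $r=Lv$, expanding \eqref{pert} gives
\begin{equation}\label{explicit}
\Delta X_0=re_i^T+e_ir^T-(v^Tr)\,e_ie_i^T .
\end{equation}
By uniqueness, this is the perturbation of \cite[eqs.\ (7) and (8)]{summers} for
the same $\lambda$ and $v$. With the value of $\lambda$ named in the proof of
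Theorem~\ref{main}, it is found in $O(n^2)$ operations, without computing any
eigenvalue.

\section{Illustrative Example}
We apply the construction to three mutual enemies, of whom the first wishes to
reconcile everyone. Thus $i=1$ and $v=(1,1,1)^T$. Taking $\lambda=2$ in
\eqref{explicit}, we have
\[
X_0=\begin{bmatrix}0&-1&-1\\-1&0&-1\\-1&-1&0\end{bmatrix},\qquad
X_0+\Delta X_0=\begin{bmatrix}-4&3&3\\3&0&-1\\3&-1&0\end{bmatrix}.
\]
The identity in \eqref{form} reads
\[
z^T(X_0+\Delta X_0)z=2\|z\|^2-(z_2-z_1)^2-(z_3-z_1)^2-(z_2+z_3-2z_1)^2 .
\]
The three squares vanish together only when $z_1=z_2=z_3$. So $2$ is the largest
eigenvalue and is simple, and by Theorem~\ref{flow} all three agents become
friends before time $1/2$.

The example also shows why the strict inequality in Proposition~\ref{all} matters.
Here $\lambda_1(\overline X_0)=\lambda_1(X_0)=1$. At the boundary value $\lambda=1$
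the new state is $I-ww^T$ with $w=(-2,1,1)^T$, and its largest eigenvalue is
double. Then $(1-t)X(t)\to I-ww^T/6$ as $t\uparrow1$. The entries of this limit
above the diagonal are $1/3$, $1/3$ and $-1/6$, so the triangle remains
unbalanced. The choice $\lambda=\lambda_1(X_0)$ permitted in \cite{summers} can
therefore fail in a degenerate case. Their theorem is unaffected, since every
larger $\lambda$ gives a simple largest eigenvalue.

\section{Conclusions}
We have proved the single agent influence theorem of Summers and Shames, for every
symmetric initial state, from the formula
$X_0+\Delta X_0=\lambda I-P^T(\lambda I-X_0)P$. The projection $P$ fixes the basis
vectors of the other agents, which makes the change local. Its kernel is spanned by
the target, which makes the target the leading eigenvector when $\lambda$ is large.

Proposition~\ref{all} parametrizes all local perturbations that produce a simple
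largest eigenvalue with a prescribed sign pattern. We have not addressed the
minimization of their norm, for which this parametrization may be a useful
starting point. The proof also relies on symmetry, and directed networks would
require a different argument.

\end{document}
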